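\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\Copt}{C_{opt}}
\newcommand{\hl}{\hat\ell}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Beating $4/3$ without Predictions:\\ Coordination Mechanisms for Single-Commodity Routing\\ with Affine Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coordination mechanisms for non-atomic selfish routing with affine latencies, when the designer has no information about the input rate. The designer may raise latencies, the increase counts towards the social cost, and the worst equilibrium is compared with the original optimum. Improvements on the classical ratio of $4/3$ were known only for parallel links, and by no margin that holds for all such networks. We give a mechanism with ratio at most $5/4$ for any number of parallel links. We then give a mechanism with ratio $4/3-\Omega(1/m^3)$ for every single-commodity network with $m$ edges, and more generally for every symmetric non-atomic congestion game with $m$ resources. Both guarantees hold at every rate and at every user equilibrium. Finally, we show that for symmetric games the gain must depend on the size: for every $\alpha>0$ there is such a game in which no mechanism achieves a ratio below $4/3-\alpha$.
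\end{abstract}

\section{Introduction}

When the users of a network choose their own routes, the total travel time can exceed that of a centrally planned routing. The Price of Anarchy (PoA) \cite{KP99} measures this loss. For non-atomic traffic with affine latencies it is at most $4/3$, and two parallel links attain this bound \cite{RT02}.

A coordination mechanism (CM) \cite{CKN09} tries to reduce the loss by raising the latency functions. It is fixed before the input rate is known, and every added delay counts as social cost. Christodoulou, Mehlhorn and Pyrga \cite{CMP14} showed that such an intervention can nevertheless help: on parallel links it brings the worst-case ratio strictly below $4/3$. Their guarantee tends to $4/3$ as the number of links grows, and their work left two questions open. Is there a bound of the form $4/3-\alpha$ for all parallel-link networks? And can $4/3$ be beaten at all in general networks?

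Recently, Christodoulou, Christoforidis, Sgouritsa and Vlachos \cite{CCSV25,CCSV26} gave the designer a prediction of the rate. On parallel links with affine latencies, their \textsc{MinCharge} mechanism is optimal when the prediction is exact and loses a factor of at most $2$ otherwise. To tell what a prediction is worth, one must know what can be done without it, and this leads back to the two questions above.

We answer the first question positively, and the second positively for all single-commodity networks. Our mechanisms use the same modification as \textsc{MinCharge}, a jump followed by a plateau. Instead of placing it according to a predicted rate, they locate the rates at which the unmodified network is most inefficient and protect all of them at once.

\subsection{Our Results}

All results concern affine latencies and a single population of users. We measure a CM by its engineered Price of Anarchy (ePoA): the worst ratio, over all rates and all user equilibria, of the modified cost to the original optimum.

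\begin{itemize}
\item In Section~\ref{sec:parallel} we introduce the \textsc{RoundUp} mechanism and show that its ePoA is at most $5/4$ on every parallel-link network (Theorem~\ref{thm:parallel}). Two links already force $1.191$ \cite{CMP14}. Hence the worst-case value of an exact prediction on parallel links is a factor between $1.191$ and $1.25$.
\item In Section~\ref{sec:general} we introduce the \textsc{OneStep} mechanism and show that its ePoA is at most $4/3-\Omega(1/m^3)$ in every symmetric game with $m$ resources, and so in every single-commodity network with $m$ edges (Theorem~\ref{thm:general}). The gain is numerically very small, but it does not depend on the latency coefficients. To our knowledge, this is the first prediction-free improvement on $4/3$ for general networks. The proof rests on a structural fact: rates with PoA close to $4/3$ form clusters at widely separated cost scales (Lemma~\ref{lem:separation}).
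\item In Section~\ref{sec:lower} we show that no bound $4/3-\alpha$ with constant $\alpha>0$ holds for all symmetric games (Theorem~\ref{thm:lower}). Thus some dependence on the game is necessary in Theorem~\ref{thm:general}.
\end{itemize}

The games in Theorem~\ref{thm:lower} are not network games. We do not determine whether a constant gain is possible in all single-commodity networks.

\subsection{Related Work}

The PoA of selfish routing was determined in \cite{RT02}; we use the completion of the square from the proof in \cite{CSS04}. The dependence of the PoA on the rate is studied in \cite{CDS24}.

{\bf Interventions.} The closest work is \cite{CMP14}. Besides the bound mentioned above, it determines the best ePoA for two links, which lies between $1.191$ and $1.192$, and shows that continuous modifications cannot improve on $4/3$. Modifications consisting of a jump and a plateau go back to that paper. Wang, Yeh and Chen \cite{WYC16} use step taxes to obtain $4/3-\epsilon$ on parallel links, where $\epsilon$ depends on the discrepancy between the links. They also obtain $1.281$ when the links form groups that are internally similar and sufficiently different from each other. Theorem~\ref{thm:parallel} needs no such assumption. Other models count constant taxes as cost but fix the rate \cite{CDR06}, allow an unknown rate but do not count tolls \cite{CKS18}, or give different delays to users of the same edge \cite{DGK14}.

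{\bf Algorithms with Predictions.} Demand predictions were used to improve the PoA of cost-sharing protocols in \cite{GKST22}, and of CMs on parallel links in \cite{CCSV25}. The sequel \cite{CCSV26} treats general congestion games with polynomial latencies. For affine latencies, its guarantees over all rates are never below $4/3$. It also shows that making every equilibrium optimal at the predicted demand can rule out bounded robustness. Theorem~\ref{thm:lower} makes no assumption about performance at a predicted demand. Its proof exploits the fact, known from capacitated networks \cite{CSS04}, that discontinuities can create equilibria that do not minimize the potential.

\section{Preliminaries}\label{sec:prelims}

{\bf The setting.} A \emph{symmetric game} has a set $E$ of $m$ resources and a family of strategies $P\subseteq E$ available to all users. In a single-commodity network the resources are the edges and the strategies are the $s$--$t$ paths. A flow $f$ assigns $f_P\ge0$ to each strategy. Its rate is $|f|=\sum_Pf_P$, and the load of $e$ is $f_e=\sum_{P\ni e}f_P$. Resource $e$ has latency $\ell_e(x)=a_ex+b_e$ with $a_e,b_e\ge0$. The cost of $f$ is $C(f)=\sum_ef_e\ell_e(f_e)$, and $\Copt(r)$ is the least cost at rate $r$. We exclude the trivial case in which some strategy always has latency zero.

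For vectors indexed by $E$ we write
$$\ip fg=\sum_ea_ef_eg_e,\qquad \|f\|^2=\ip ff,\qquad B(f)=\sum_eb_ef_e,\qquad \ell(f)\cdot g=\ip fg+B(g).$$

{\bf Price of Anarchy.} In a Nash flow $x$ of rate $r$, all used strategies have the minimum latency, which we denote by $\Lambda(r)$. Thus $\ell(x)\cdot g\ge\Lambda(r)|g|$ for every flow $g$, and $x$ costs $C_N(r)=r\Lambda(r)$. Nash flows are the minimizers of $\frac12\|x\|^2+B(x)$ at their rate \cite{BMW56}. The functions $\Lambda$ and $\Copt$ are continuous and non-decreasing, and $\Copt$ is convex (see \cite{CDS24}). The ratio $PoA(r)=C_N(r)/\Copt(r)$ is at most $4/3$ \cite{RT02}. The following standard facts are proved in the appendix.

\begin{lemma}\label{lem:basic}
(a) For $s\ge1$, $s\,\Copt(r)\le\Copt(sr)\le s^2\Copt(r)$. (b) $PoA(r)\to1$ as $r\to0$. (c) If $x,x'$ are Nash flows with $0<|x|<|x'|$, then $B(x)/|x|\le B(x')/|x'|$.
\end{lemma}

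{\bf Coordination Mechanisms.} A CM is a family of non-decreasing, left-continuous, real-valued functions $\hl_e\ge\ell_e$.\footnote{In \cite{CCSV25} the functions are strictly increasing, which makes the equilibrium on parallel links unique. We allow plateaus and bound all equilibria.} It may depend on the game but not on the rate. We write $\hl_e(x+)$ for the right limit at $x$, and $\hat C(f)=\sum_ef_e\hl_e(f_e)$.

{\bf Equilibria.} As in \cite{CMP14,CCSV25,CCSV26}, we use the user equilibria of \cite{BS94}, which we simply call \emph{equilibria}. A flow $f$ is an equilibrium if, for all strategies $P,Q$ with $f_P>0$,
\begin{equation}\label{eq:ue}
\sum_{e\in P\setminus Q}\hl_e(f_e)\le\sum_{e\in Q\setminus P}\hl_e(f_e+).
\end{equation}
Any minimizer of the convex potential $\sum_e\int_0^{f_e}\hl_e$ at a given rate satisfies \eqref{eq:ue}, so equilibria exist at every rate. We reserve the term Nash flow for the unmodified game. The ePoA of a CM is the supremum of $\hat C(f)/\Copt(|f|)$ over all equilibria $f$ of positive rate.

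\section{A Coordination Mechanism for Parallel-Link Networks}\label{sec:parallel}

In this section every strategy is a single link. We first define the mechanism and describe its equilibria (Lemma~\ref{lem:structure}). We then derive two lower bounds on the optimum (Lemma~\ref{lem:dual}) and use them to prove the bound of $5/4$.

\subsection{The \textsc{RoundUp} Mechanism}

Let $I=\{i:a_i>0\}$, and let $b_\infty$ be the least latency of a link outside $I$, or $\infty$ if there is none. For a level $0\le\lambda\le b_\infty$, let $x(\lambda)$ be the Nash flow with $x_i(\lambda)=(\lambda-b_i)^+/a_i$ for $i\in I$ and no flow elsewhere. Let $R(\lambda)$ be its rate. Call $\lambda$ \emph{critical} if $R(\lambda)>0$ and $PoA(R(\lambda))\ge5/4$. By continuity and Lemma~\ref{lem:basic}(b), the critical levels form a closed set.

\begin{definition}[\textsc{RoundUp} Mechanism]
Let $\mu_1$ be the least critical level, and let $\mu_{j+1}$ be the least critical level that is at least $\frac75\mu_j$, for as long as these exist. Set
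$$\hl_i(x)=\begin{cases}\frac75\mu_j,&\text{if }b_i<\frac78\mu_j\text{ and }\mu_j<\ell_i(x)\le\frac75\mu_j\text{ for some }j,\\ \ell_i(x),&\text{otherwise.}\end{cases}$$
\end{definition}

We call $[\mu_j,\frac75\mu_j]$ the $j$th \emph{window}, and say that the links with $b_i<\frac78\mu_j$ are \emph{frozen} in it. Every critical level lies in a window. Links outside $I$ are never frozen.

\begin{lemma}\label{lem:structure}
Let $f$ be an equilibrium of positive rate, and let $\lambda$ be the largest modified latency of a used link. Then $\lambda\le b_\infty$, and the following hold.
\begin{itemize}
\item If $\lambda$ lies in no window, then $f_i=x_i(\lambda)$ for all $i\in I$.
\item Otherwise, let $[\mu,\frac75\mu]$ be the first window containing $\lambda$. Links of $I$ that are not frozen in it have $f_i=x_i(\lambda)$, and frozen links have $f_i\ge x_i(\mu)$. If $\lambda<\frac75\mu$, frozen links have $f_i=x_i(\mu)$ and $\hl_i(f_i)=\mu$.
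\end{itemize}
\end{lemma}

\begin{proof}
Every link satisfies $\hl_i(f_i+)\ge\lambda$, so $\lambda\le b_\infty$. Every used link satisfies $\ell_i(f_i)\le\lambda$. Hence a link of $I$ with $\ell_i(f_i)\ge\lambda$ has $f_i=x_i(\lambda)$.

If $\ell_i(f_i)<\lambda$, then $\hl_i(f_i+)>\ell_i(f_i)$. So $i$ is frozen in some window $j$ with $\mu_j\le\ell_i(f_i)<\lambda\le\frac75\mu_j$. This is the first window containing $\lambda$, which proves everything but the last sentence. For that sentence, a frozen link with $\ell_i(f_i)>\mu$ would be used and have modified latency at least $\frac75\mu>\lambda$.
\end{proof}

\subsection{Analysis}

\begin{lemma}\label{lem:dual}
(a) If $0\le M\le b_\infty$, then $\Copt(r)\ge Mr-\sum_{i\in I}((M-b_i)^+)^2/(4a_i)$.

(b) If $r\ge R(\lambda)>0$, then $\Copt(r)\ge\Copt(R(\lambda))+\lambda(r-R(\lambda))$.
\end{lemma}

\begin{proof}
For $y\ge0$ we have $y\ell_i(y)\ge My-((M-b_i)^+)^2/(4a_i)$ if $i\in I$, and $y\ell_i(y)\ge My$ otherwise. Summing gives (a).

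For (b), the derivative of the convex function $\Copt$ at $R(\lambda)$ is the common marginal cost $M$ of the links used by an optimal flow. If $M<\lambda$, this flow would have rate $\sum_{i\in I}(M-b_i)^+/(2a_i)<R(\lambda)$. Hence $M\ge\lambda$.
\end{proof}

The delicate moment is the top of a window, where the frozen links start to charge the raised latency. We pay for it using the inefficiency that opened the window: a level can be critical only if the unfrozen links can absorb much additional traffic.

\begin{theorem}\label{thm:parallel}
On every parallel-link network with affine latencies, \textsc{RoundUp} has $ePoA\le5/4$.
\end{theorem}

\begin{proof}
Let $f$ and $\lambda$ be as in Lemma~\ref{lem:structure}, and let $r=|f|$. Note that $\hat C(f)\le\lambda r$.

Suppose that $\lambda$ lies in no window. Then $\lambda$ is not critical and $r\ge R(\lambda)$. If $R(\lambda)>0$, Lemma~\ref{lem:basic}(a) gives $\lambda<\frac54\Copt(R(\lambda))/R(\lambda)\le\frac54\Copt(r)/r$. If $R(\lambda)=0$, then $b_i\ge\lambda$ for all links, and $\Copt(r)\ge\lambda r$. In both cases we are done.

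Otherwise, scale the latencies so that the first window containing $\lambda$ is $[1,\frac75]$. Apply Lemma~\ref{lem:dual}(a) with $M=\lambda$ and drop the non-negative terms of the links outside $I$. This gives
\begin{equation}\label{eq:surplus}
20\,\Copt(r)-16\,\hat C(f)\ge\sum_{i\in I}\frac{S_i}{a_i},\qquad S_i=a_if_i\big(20\lambda-16\hl_i(f_i)\big)-5\big((\lambda-b_i)^+\big)^2.
\end{equation}
An unfrozen link has $b_i\ge\frac78$, and therefore
\begin{equation}\label{eq:unfrozen}
S_i=(\lambda-b_i)^+(5b_i-\lambda)\ge0.
\end{equation}

{\bf Case 1:} $\lambda=\frac75$. A frozen link has $a_if_i\ge1-b_i$ and $\hl_i(f_i)\le\lambda$. So $S_i\ge S(b_i)$ for all $i\in I$, where
$$S(b)=\begin{cases}\frac{28}5(1-b)-5(\frac75-b)^2,&b<\frac78,\\[2pt] (\frac75-b)^+(5b-\frac75),&b\ge\frac78.\end{cases}$$
Let $T(b)=8(1-b)^+-5((\frac65-b)^+)^2$. Since level $1$ is critical, Lemma~\ref{lem:dual}(a) with $M=\frac65\le\lambda\le b_\infty$ gives
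$$0\ge20\,\Copt(R(1))-16R(1)\ge\sum_{i\in I}\frac{T(b_i)}{a_i}.$$
It therefore suffices to show that $S(b)+6T(b)\ge0$ for all $b\ge0$. For $b\ge\frac65$ we have $T(b)=0$ and $S(b)\ge0$. On each of the three remaining intervals, $S+6T$ is a concave quadratic that is positive at both ends:
$$\begin{array}{l|ccc}
\text{interval}&[0,\frac78)&[\frac78,1]&[1,\frac65]\\[2pt] \hline
\text{left end}&0.6&4.393125&0.24\\
\text{right end}&2.153125&0.24&0.92
\end{array}$$

{\bf Case 2:} $\frac98\le\lambda<\frac75$. A frozen link has $S_i=(1-b_i)(20\lambda-16)-5(\lambda-b_i)^2$. This expression is concave in each of $b_i$ and $\lambda$ separately. At the corners $(0,\frac98)$, $(0,\frac75)$, $(\frac78,\frac98)$, $(\frac78,\frac75)$ its values are $\frac{11}{64}$, $\frac{11}5$, $\frac12$, $\frac{39}{320}$. Together with \eqref{eq:unfrozen}, this shows that every term in \eqref{eq:surplus} is non-negative.

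{\bf Case 3:} $1\le\lambda<\frac98$. We first observe that $PoA(R(\mu_j))=\frac54$ for every $j$. If $j=1$ or $\mu_j>\frac75\mu_{j-1}$, this follows from continuity and the minimality of $\mu_j$. If $\mu_j=\frac75\mu_{j-1}$, then $x(\mu_j)$ is an equilibrium covered by Case 1, so the ratio cannot exceed $\frac54$.

Thus $x(1)$ costs exactly $\frac54\Copt(R(1))$. By Lemma~\ref{lem:structure}, $f$ is obtained from $x(1)$ by adding flow to unfrozen links, while the cost of the frozen links is unchanged. On a link with $b_i\ge1$, the added flow costs at most $\lambda$ per unit. On a link with $\frac78\le b_i<1$, the load grows by $(\lambda-1)/a_i$ and the cost by $(\lambda-1)(\lambda+1-b_i)/a_i$, where $\lambda+1-b_i\le\frac54$. Hence, by Lemma~\ref{lem:dual}(b),
$$\hat C(f)\le\tfrac54\Copt(R(1))+\tfrac54(r-R(1))\le\tfrac54\Copt(r).$$
\end{proof}

\section{A Coordination Mechanism for General Networks}\label{sec:general}

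We now consider an arbitrary symmetric game. Two difficulties arise. Loads need not increase with the rate, so a modification aimed at one rate can affect many others. Moreover, when a strategy contains several jumps, an equilibrium may pay some of them and not others. We deal with both by showing that one jump suffices for each cluster of bad rates, and that different clusters barely interact.

\subsection{The \textsc{OneStep} Mechanism}

Fix
$$\kappa=10^{-3},\qquad\delta=\frac{\kappa}{10m},\qquad\eps=\frac{\delta^2}{100m}=\frac{10^{-10}}{m^3}.$$
Let $D(r)=\Copt(r)-\frac34C_N(r)\ge0$. Call a rate $r>0$ a \emph{peak} if $D(r)\le\eps C_N(r)$. The peaks form a closed set that is bounded away from $0$. Let $r_1$ be the least peak, and let $r_{j+1}$ be the least peak that is at least $\frac32r_j$, for as long as these exist. Every peak lies in some interval $[r_j,\frac32r_j)$. Put $\Lambda_j=\Lambda(r_j)$ and $C_j=C_N(r_j)$.

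\begin{definition}[\textsc{OneStep} Mechanism]
For each $j$, let $x^j$ be a Nash flow of rate $r_j$, and let $e_j$ be a resource maximizing $a_e(x^j_e)^2$. Let $u_j=(1-\delta)x^j_{e_j}$ and $v_j=u_j+\kappa x^j_{e_j}$. Set
$$\hl_e(x)=\begin{cases}\ell_e(v_j),&\text{if }e=e_j\text{ and }u_j<x\le v_j\text{ for some }j,\\ \ell_e(x),&\text{otherwise.}\end{cases}$$
\end{definition}

We refer to the $j$th modification as \emph{step} $j$. Lemma~\ref{lem:separation} shows that steps on the same resource have disjoint intervals $[u_j,v_j]$ that do not accumulate, so this defines a CM.

\subsection{The Structure of Peaks}

Expanding both sides shows that any two flows $f,y$ satisfy
\begin{equation}\label{eq:identity}
C(y)-\tfrac34C(f)=\tfrac14B(f)+\|y-\tfrac12f\|^2+\ell(f)\cdot(y-f).
\end{equation}
To \emph{normalize at $j$} is to choose the units of flow and latency so that $r_j=\Lambda_j=C_j=1$. We then write $x,e,u,v$ for $x^j,e_j,u_j,v_j$, and we let $z$ be twice an optimal flow of rate $1$. Note that $\|x\|\le1$.

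\begin{lemma}\label{lem:peak}
Normalize at $j$. Then $B(x)\le4\eps$, $\|z-x\|\le2\sqrt\eps$, $\ell(x)\cdot z\le2+2\eps$, and $a_ex_e^2\ge\frac1{2m}$. Moreover, for every vector $w$,
\begin{equation}\label{eq:coord}
\|w\|\le3\sqrt\eps\quad\Longrightarrow\quad|w_e|\le\tfrac12\delta x_e.
\end{equation}
\end{lemma}

\begin{proof}
Take $f=x$ and $y=z/2$ in \eqref{eq:identity}. The left side is at most $\eps$ and the three terms on the right are non-negative. This gives the first three bounds. Then $\|x\|^2=1-B(x)\ge\frac12$, and the choice of $e$ gives the fourth. Finally, $|w_e|\le\|w\|/\sqrt{a_e}\le\sqrt{2m}\,\|w\|\,x_e$, and $3\sqrt{2m\eps}<\delta/2$.
\end{proof}

So $z$ carries twice the rate of $x$, and yet is close to $x$ in norm. We use mixtures of the two as test flows. After normalizing at $j$, call a pair $(f,\rho)$ \emph{stable} if $f$ is a flow of rate $r\le\frac32$, $\rho\ge0$, and
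\begin{equation}\label{eq:stable}
\ell(f)\cdot(f-g)+\rho(f_e-g_e)\le\eps\qquad\text{for all flows $g$ of rate $r$.}
\end{equation}
In words, $f$ is almost a Nash flow under a constant toll $\rho$ on $e$.

\begin{lemma}\label{lem:stable}
Normalize at $j$, and let $(f,\rho)$ be stable with rate $r$.
\begin{itemize}
\item[(a)] If $r\le1$, then $C(rx)\le r^2+\eps$ and $\|f-rx\|^2+\rho(f_e-rx_e)\le2\eps$.
\item[(b)] If $\frac34\le\sigma\le\min\{1,r\}$, there is a flow $g$ with $\|g-\sigma x\|\le\frac32\sqrt\eps$ and $\ip{f-x}{f-g}+\rho(f_e-g_e)\le\frac52\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $C(rx)=r^2+r(1-r)B(x)\le r^2+\eps$ and $\ell(rx)\cdot f\ge r\,\ell(x)\cdot f\ge r^2$. Hence $\ell(rx)\cdot(f-rx)\ge-\eps$. Subtract this from \eqref{eq:stable} with $g=rx$.

(b) Let $g=(2\sigma-r)x+(r-\sigma)z=\sigma x+(r-\sigma)(z-x)$. This is a flow of rate $r$, and $r-\sigma\le\frac34$. By Lemma~\ref{lem:peak}, $\|g-\sigma x\|\le\frac32\sqrt\eps$ and $\ell(x)\cdot g\le r+\frac32\eps$. Hence $\ell(x)\cdot(f-g)\ge-\frac32\eps$. Subtract this from \eqref{eq:stable}.
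\end{proof}

\begin{lemma}[Separation lemma]\label{lem:separation}
For every $j$:
\begin{itemize}
\item[(a)] A Nash flow $x'$ of rate $r\in[r_j,\frac32r_j]$ satisfies $\|x'-x^j\|\le\frac52\sqrt{\eps C_j}$.
\item[(b)] If $r\ge\frac32r_j$, then $D(r)\ge\frac3{40}\Lambda_jr\ge\frac1{16}\sqrt{C_jC_N(r)}$.
\item[(c)] If $r_{j+1}$ exists, then $\Lambda_j\le14\eps\Lambda_{j+1}$ and $\sqrt{C_j}\le16\eps\sqrt{C_{j+1}}$. If $i<j$ and $e_i=e_j$, then $2v_i<u_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Normalize at $j$.

(a) The pair $(x',0)$ is stable. By Lemma~\ref{lem:stable}(b) with $\sigma=1$ and the Cauchy--Schwarz inequality, $\omega=\|x'-x\|/\sqrt\eps$ satisfies $\omega^2-\frac32\omega\le\frac52$. So $\omega\le\frac52$.

(b) A Nash flow $x'$ of rate $\frac32$ costs at least $\frac32$, because $\Lambda$ is non-decreasing. By (a), $\|x'\|^2\le1.05$. So $B(x')\ge0.45=0.3|x'|$. By Lemma~\ref{lem:basic}(c), every Nash flow of rate $r\ge\frac32$ has $B\ge0.3r$, and \eqref{eq:identity} gives $D(r)\ge\frac3{40}r$. The second inequality follows from $C_N(r)\le\frac43\Copt(r)\le\frac43r^2$.

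(c) Combine (b) at $r=r_{j+1}$ with $D(r_{j+1})\le\eps C_{j+1}$. For the last statement, $a_ev_i^2\le2C_i\le512\eps^2$, whereas $a_eu_j^2\ge\frac1{4m}$.
\end{proof}

\subsection{Analysis}

Step $j$ is \emph{active} in a flow $f$ if $u_j\le f_{e_j}\le v_j$. Let $\bar f$ be the load vector obtained from $f$ by raising $f_{e_j}$ to $v_j$ for every active step $j$. Then $\hl_e(f_e+)=\ell_e(\bar f_e)$ for all $e$, and $\bar f_{e_j}\notin(u_j,v_j)$ for all $j$. The next lemma bounds the harm that the steps can do.

\begin{lemma}\label{lem:perturb}
Let $f$ be an equilibrium and $x'$ a Nash flow, both of rate $r$. Let $j$ be the last active step of $f$, with $j=0$ and $C_0=0$ if there is none. Then
$$\|\bar f-x'\|\le\tfrac1{20}\sqrt{C_j}\qquad\text{and}\qquad\hat C(f)\le C_N(r)+\tfrac1{20}\sqrt{C_jC_N(r)}.$$
\end{lemma}

\begin{proof}
By \eqref{eq:ue}, a used strategy costs at most $\sum_{e\in Q}\ell_e(\bar f_e)$ for every strategy $Q$. Averaging gives
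\begin{equation}\label{eq:average}
C(f)\le\hat C(f)\le\ell(\bar f)\cdot x'=C_N(r)+\ip{\bar f-x'}{x'}.
\end{equation}
Let $d=\bar f-f\ge0$. By \eqref{eq:average}, $\ell(f)\cdot(f-x')\le\ip d{x'}$. Since $\ell(x')\cdot(f-x')\ge0$, we get $\|f-x'\|^2\le\ip d{x'}$. Therefore
$$\|\bar f-x'\|^2=\|f-x'\|^2+2\ip d{f-x'}+\|d\|^2\le2\ip df+\|d\|^2=\|\bar f\|^2-\|f\|^2.$$
An active step $i$ contributes at most $a_{e_i}(v_i^2-u_i^2)\le\kappa(2+\kappa)C_i$ to the right side. By Lemma~\ref{lem:separation}(c), $\sum_{i\le j}C_i\le1.01\,C_j$, so the total is at most $C_j/400$. The bound on $\hat C(f)$ now follows from \eqref{eq:average} and $\|x'\|^2\le C_N(r)$.
\end{proof}

\begin{theorem}\label{thm:general}
In every symmetric game with $m$ resources and affine latencies, \textsc{OneStep} has
$$ePoA\le\frac43-\frac\eps2=\frac43-\frac{5\cdot10^{-11}}{m^3}.$$
\end{theorem}

\begin{proof}
Let $f$ be an equilibrium of rate $r>0$, and let $j$ and $x'$ be as in Lemma~\ref{lem:perturb}. It suffices to prove
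\begin{equation}\label{eq:goal}
\Copt(r)-\tfrac34\hat C(f)\ge\tfrac25\eps\,\Copt(r).
\end{equation}

{\bf Case 1:} $j=0$ or $r\ge\frac32r_j$. We first show that $r$ is not a peak. Otherwise $r\in[r_k,\frac32r_k)$ for some $k>j$. Normalize at $k$. Lemmas~\ref{lem:separation} and~\ref{lem:perturb} give
$$\|\bar f-x\|\le\|\bar f-x'\|+\|x'-x\|\le\eps+\tfrac52\sqrt\eps\le3\sqrt\eps.$$
By \eqref{eq:coord}, $\bar f_e\in(u,v)$, which is impossible.

So $D(r)>\eps C_N(r)\ge\eps\Copt(r)$. By Lemmas~\ref{lem:perturb} and~\ref{lem:separation}(b),
$$\Copt(r)-\tfrac34\hat C(f)\ge D(r)-\tfrac3{80}\sqrt{C_jC_N(r)}\ge\tfrac25D(r),$$
which gives \eqref{eq:goal}.

{\bf Case 2:} $j\ge1$ and $r<\frac32r_j$. Normalize at $j$. Step $i$ has height $\kappa a_{e_i}x^i_{e_i}\le\kappa\Lambda_i$. By Lemma~\ref{lem:separation}(c), the steps before $j$ have total height $\tau\le15\kappa\eps$, so $\tau r\le\eps$. The steps after $j$ are inactive.

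\begin{claim}\label{claim:price}
There is $\rho\in[0,a_e(v-f_e)]$ such that $(f,\rho)$ is stable, and $\rho=a_e(v-f_e)$ if $f_e>u$.
\end{claim}

\begin{proof}
Let $h(P)=\sum_{e'\in P\setminus\{e\}}\ell_{e'}(f_{e'})$. Let $h_1$ and $h_0$ be the minima of $h$ over the strategies with and without $e$, where $h_0=\infty$ if every strategy contains $e$. Let $p$ be the point of $[\hl_e(f_e),\ell_e(v)]$ nearest to $h_0-h_1$. Define the price of $P$ to be $h(P)+p$ if $e\in P$, and $h(P)$ otherwise. We check that the price of a used strategy $P$ exceeds that of any strategy $Q$ by at most $\tau$.
\begin{itemize}
\item If both or neither contain $e$, this follows from \eqref{eq:ue}.
\item Suppose that only $P$ contains $e$. If $p=\hl_e(f_e)$, use \eqref{eq:ue}. Otherwise $p\le h_0-h_1$, and the first item gives $h(P)+p\le h_1+\tau+p\le h_0+\tau$.
\item Suppose that only $Q$ contains $e$. If $p=\ell_e(v)$, use \eqref{eq:ue}. Otherwise $p\ge h_0-h_1$, and the first item gives $h(P)\le h_0+\tau\le h_1+p+\tau$.
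\end{itemize}
Averaging gives \eqref{eq:stable} with $\rho=p-\ell_e(f_e)$. If $f_e>u$, the interval for $p$ is the single point $\ell_e(v)$.
\end{proof}

\begin{claim}\label{claim:threshold}
$f_e=u$. In particular, nobody pays for step $j$.
\end{claim}

\begin{proof}
Suppose that $r\le1-2\delta$. Then $f_e-rx_e\ge\delta x_e$, and Lemma~\ref{lem:stable}(a) gives $\|f-rx\|^2\le2\eps$. This contradicts \eqref{eq:coord}.

We may therefore apply Lemma~\ref{lem:stable}(b) with $\sigma=1-2\delta$. By \eqref{eq:coord}, the resulting flow $g$ has $f_e-g_e\ge\frac12\delta x_e$. Suppose that $f_e>u$. Then $\rho=a_e(v-f_e)$, and the contribution of $e$ to $\ip{f-x}{f-g}+\rho(f_e-g_e)$ is
$$a_e(v-x_e)(f_e-g_e)\ge\tfrac12(\kappa-\delta)\delta\,a_ex_e^2\ge\frac{(\kappa-\delta)\delta}{4m}\ge\tfrac94\delta^2.$$
The other resources together contribute at least $-\frac14\|x-g\|^2\ge-\frac14(2\delta+\frac32\sqrt\eps)^2\ge-\frac54\delta^2$. Hence $\delta^2\le\frac52\eps$, which is false.
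\end{proof}

By Claim~\ref{claim:threshold}, $\hat C(f)\le C(f)+\tau r\le C(f)+\eps$. Since $\Copt(r)\le\frac94$, inequality \eqref{eq:goal} will follow from
\begin{equation}\label{eq:goal2}
\Copt(r)-\tfrac34C(f)\ge4\eps.
\end{equation}
Let $y$ be an optimal flow of rate $r$. The quantity $\rho u$ is a toll that steers the users but is not paid. We distinguish whether it is large or small.

{\bf Case 2a:} $\rho u\ge20\eps$. We use \eqref{eq:identity} and \eqref{eq:stable}, and then minimize over $y_e$. Since $\rho\le\kappa a_ex_e\le a_eu$,
$$C(y)-\tfrac34C(f)\ge a_e\left(y_e-\frac u2\right)^2+\rho(u-y_e)-\eps\ge\frac{\rho u}2-\frac{\rho^2}{4a_e}-\eps\ge\frac{\rho u}4-\eps\ge4\eps.$$

{\bf Case 2b:} $\rho u<20\eps$. Then $2\rho\delta x_e\le\eps$. Suppose that $r\ge1$, and apply Lemma~\ref{lem:stable}(b) with $\sigma=1$. By \eqref{eq:coord}, $g_e-u\le2\delta x_e$. So $\omega=\|f-x\|/\sqrt\eps$ satisfies $\omega^2-\frac32\omega\le\frac72$, and hence $\omega\le3$. This contradicts \eqref{eq:coord}, because $x_e-f_e=\delta x_e$.

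Thus $r<1$, and Lemma~\ref{lem:stable}(a) gives $\|f-rx\|^2\le3\eps$. By \eqref{eq:coord}, $1-\frac32\delta\le r\le1-\frac12\delta$. By \eqref{eq:stable} with $g=rx$,
$$C(f)\le\ell(f)\cdot(rx)+2\eps=C(rx)+\ip{f-rx}{rx}+2\eps\le r^2+\sqrt{3\eps}+3\eps\le r^2+2\sqrt\eps.$$
On the other hand, $C(y)=\ell(x)\cdot y+\|y-\frac12x\|^2-\frac14\|x\|^2\ge r-\frac14$. Therefore
$$C(y)-\tfrac34C(f)\ge\tfrac14(1-r)(3r-1)-\tfrac32\sqrt\eps\ge0.24\,\delta-0.15\,\delta\ge4\eps.$$
This proves \eqref{eq:goal2} and the theorem.
\end{proof}

\section{A Lower Bound for Symmetric Games}\label{sec:lower}

We finally show that the gain in Theorem~\ref{thm:general} cannot be an absolute constant. The starting point is the observation of \cite{CMP14} that continuous modifications do not help in Pigou's network. We build a game that resembles Pigou's network at many scales, and in which jumps do not help either. A very large jump on a resource is useful at only one scale. Jumps of bounded size can be neutralized by an equilibrium that slightly overloads some of the resources.

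\subsection{The Construction}

Fix $0<\gamma\le\frac1{10}$ and integers $J\ge2/\gamma^2$ and $N\ge1+1/\gamma$. Put $H=2N^{2J}$. We then choose, in this order, a large integer $s_J$, a small $\zeta>0$ and a large integer $n$. For $0\le i\le J$, let $s_i=s_JN^{J-i}$ and $t_i=N^{2i}$. The following lemma is proved in the appendix by a standard random construction.

\begin{lemma}\label{lem:families}
For all large $n$ there are families $\mathcal F_0,\dots,\mathcal F_J$, where $\mathcal F_i$ consists of $s_i$-element subsets of $[n]$, with the following properties.
\begin{itemize}
\item[(a)] Any two distinct members of $\bigcup_i\mathcal F_i$ share at most $5$ elements.
\item[(b)] For every $i$, every $e_1\in[n]$, and all $A_2,\dots,A_{s_i}\subseteq[n]$ of size at least $\zeta n$, some $\{e_1,e_2,\dots,e_{s_i}\}\in\mathcal F_i$ has $e_k\in A_k$ for all $k\ge2$.
\end{itemize}
\end{lemma}

The game has a \emph{pool} $[n]$ of resources with latency $\ell(x)=x$, and $J$ further resources called \emph{gates}. For $1\le i\le J$, gate $i$ has constant latency $s_{i-1}t_{i-1}$. For $0\le i\le J$, a strategy of \emph{type} $i$ consists of a set $F\in\mathcal F_i$ and the gates $1,\dots,i$.

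The next lemma says that any well-spread load on the pool can be realized exactly, with no user paying much more than the average.

\begin{lemma}[Decomposition lemma]\label{lem:decomp}
Let $\pi$ be a probability distribution on $[n]$ with $\pi_e\le2/(\gamma n)$ for all $e$. Let $c_e\in[0,H]$ for $e$ in its support, and let $\bar c=\sum_e\pi_ec_e$. For each $i$, the vector $s_i\pi$ is a convex combination of indicator vectors of sets $F\in\mathcal F_i$ that lie in the support of $\pi$ and satisfy $\sum_{e\in F}c_e\le(\bar c+\gamma)s_i$.
\end{lemma}

\begin{proof}
Write $s=s_i$, and call such sets \emph{good}. By the separating hyperplane theorem, it suffices to find, for each real vector $y$ on the support of $\pi$, a good $F$ with $\sum_{e\in F}y_e\le s\sum_e\pi_ey_e$. After adding a constant and scaling, we may assume that $y\ge0$, that $y_{e_1}=0$ for some $e_1$ in the support, and that either $y=0$ or $\sum_e\pi_ey_e=1$. In both cases it suffices to find a good $F$ with $\sum_{e\in F}y_e\le s$.

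Partition the support into cells. The elements with $y_e>s$ form one cell, and the others are grouped by the pair $(\lfloor2sy_e\rfloor,\lfloor4c_e/\gamma\rfloor)$. The number of cells is bounded in terms of $s_0$, $H$ and $\gamma$. Call a cell small if it has fewer than $\zeta n$ elements. A small cell has probability at most $2\zeta/\gamma$. So for $\zeta$ small enough, the small cells have total probability at most $1/(8s^2)$.

Draw $e_2,\dots,e_s$ independently from $\pi$. Let $\mathcal E$ be the event that none of them lies in a small cell and that $\sum_{k\ge2}c_{e_k}\le(\bar c+\gamma/2)s$. By Hoeffding's inequality, $\mathcal E$ fails with probability at most
$$\frac1{8s}+\exp\left(-\frac{\gamma^2s}{2H^2}\right)\le\frac1{4s},$$
provided that $s_J$ is large enough. Since $y\ge0$,
$$\mathbb E\Big[\sum_{k\ge2}y_{e_k}\ \Big|\ \mathcal E\Big]\le\frac{s-1}{1-1/(4s)}\le s-\frac12.$$

Fix an outcome in $\mathcal E$ with $\sum_{k\ge2}y_{e_k}\le s-\frac12$. None of its elements has $y_{e_k}>s$. Apply Lemma~\ref{lem:families}(b) to $e_1$ and the cells of $e_2,\dots,e_s$. The resulting set $F$ satisfies
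$$\sum_{e\in F}y_e\le s-\frac12+\frac{s-1}{2s}\le s\qquad\text{and}\qquad\sum_{e\in F}c_e\le H+\Big(\bar c+\frac\gamma2\Big)s+\frac{\gamma s}4.$$
It is good as soon as $s_J\ge4H/\gamma$.
\end{proof}

\begin{lemma}\label{lem:opt}
Let $0\le j<J$ and $0<W\le(1+\gamma)nt_j$. Then $\Copt(r)\le(\frac34+2\gamma)t_jW$ for all $r\le W/s_j$.
\end{lemma}

\begin{proof}
We may assume that $r=W/s_j$. Route half of the rate on type $j$ and half on type $j+1$. By Lemma~\ref{lem:decomp} with $\pi$ uniform and $c=0$, both halves can be spread evenly over the pool. The pool then costs $(1+\frac1N)^2W^2/(4n)\le\frac14(1+\gamma)^3t_jW$. Gate $j+1$ costs $\frac12t_jW$. Gate latencies grow by a factor of $N$, so the gates $1,\dots,j$ cost at most $t_jW/(N-1)\le\gamma t_jW$ in total. The sum is at most $(\frac34+2\gamma)t_jW$.
\end{proof}

\subsection{A Costly Equilibrium}

\begin{theorem}[Lower bound]\label{thm:lower}
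For every $\alpha>0$ there is a symmetric game with affine latencies in which every CM has $ePoA\ge4/3-\alpha$.
\end{theorem}

\begin{proof}
We show that every CM for the game above has $ePoA\ge(1-5\gamma)/(\frac34+2\gamma)$. The theorem follows by taking $\gamma$ small.

For a pool resource $e$ and $0\le j<J$, let $u_e^j$ be the largest load with $\hl_e(u_e^j)\le t_j$, or $0$ if there is none. Then $u_e^j\le t_j\le\hl_e(u_e^j+)$. Call $e$ \emph{blocked} at scale $j$ if $\hl_e(u_e^j+)>t_J$. If $e$ is first blocked at scale $k$, then $u_e^j=u_e^k\le t_k$ for all $j\ge k$. So the sum of $u_e^j/t_j$ over the scales at which $e$ is blocked is at most $2$. By averaging, some scale $j$ satisfies
\begin{equation}\label{eq:blocked}
\sum_{e\text{ blocked at }j}u_e^j\le\frac{2nt_j}J\le\gamma^2nt_j.
\end{equation}
Fix this $j$, and write $t=t_j$, $u_e=u_e^j$ and $U=\sum_eu_e$.

{\bf Case 1:} $U\le\gamma nt$. Take any equilibrium $f$ of rate $r=nt/s_j$. Every pool resource satisfies $f_e\hl_e(f_e)\ge t(f_e-u_e)$. A user of type at most $j$ uses at least $s_j$ pool resources, and any other user pays at least $s_jt$ at gate $j+1$. Hence $\hat C(f)\ge s_jtr-tU\ge(1-\gamma)nt^2$. Lemma~\ref{lem:opt} with $W=nt$ gives the bound.

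{\bf Case 2:} $U>\gamma nt$. We construct a costly equilibrium by choosing first the pool loads, then the sets used by each type, and then the rate of each type.

\emph{Pool loads.} For $O\subseteq[n]$, let
$$A(O)=\frac1{tU}\Big(\sum_{e\notin O}u_e\hl_e(u_e)+\sum_{e\in O}u_e\hl_e(u_e+)\Big).$$
Start with $O=\emptyset$. While $A(O)<1-4\gamma$, add to $O$ an unblocked resource with $u_e>0$. The process stops, since by \eqref{eq:blocked} adding all such resources gives $A(O)\ge1-\gamma$. Each addition raises $A(O)$ by at most $t_J/U\le H/(\gamma n)$, which is at most $\gamma$ for large $n$. So the final set satisfies $A(O)\ge1-4\gamma$, and also $A(O)\le1-3\gamma$ unless $O=\emptyset$.

Set $w_e=u_e+\eta$ for $e\in O$ and $w_e=u_e$ otherwise. Put $W=\sum_ew_e$, $\pi=w/W$, $c_e=\hl_e(w_e)/t$ and $\bar c=\sum_e\pi_ec_e$. For $\eta>0$ small enough,
$$W\le(1+\gamma)nt,\qquad\pi_e\le\frac2{\gamma n},\qquad c_e\le H\text{ whenever }w_e>0,\qquad|\bar c-A(O)|\le\gamma.$$
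In particular $\bar c\ge1-5\gamma$, and $\bar c\le1-2\gamma$ unless $O=\emptyset$.

\emph{Sets.} For each type $i$, Lemma~\ref{lem:decomp} gives a distribution over $\mathcal F_i$ under which $e$ is used with probability $s_i\pi_e$. Let $F$ be in its support, and let $F'\ne F$ belong to any $\mathcal F_{i'}$. We claim that $\sum_{e\in F\setminus F'}c_e\le|F\setminus F'|$. If $O=\emptyset$, this holds because $c_e\le1$ on $F$. Otherwise, since $s_J\ge5/\gamma$, Lemma~\ref{lem:families}(a) gives
$$\sum_{e\in F}c_e\le(1-\gamma)s_i\le s_i-5\le|F\setminus F'|.$$
Every pool resource has $\hl_e(w_e+)\ge t$. Therefore
\begin{equation}\label{eq:swap}
\sum_{e\in F\setminus F'}\hl_e(w_e)-\sum_{e\in F'\setminus F}\hl_e(w_e+)\le t(s_i-s_{i'}).
\end{equation}

\emph{Rates.} Consider an auxiliary game with one strategy for each type $i\le j$. This strategy pays the constant $s_it$ and the modified latencies of the gates $1,\dots,i$. We claim that, at some rate $r$, a potential minimizer $(g_0,\dots,g_j)$ of this game satisfies $\sum_ig_is_i=W$. To see this, consider the rates at which some minimizer has $\sum_ig_is_i\le W$, and the rates at which some minimizer has $\sum_ig_is_i\ge W$. These two sets cover $(0,\infty)$. Both are non-empty, and both are closed in $(0,\infty)$ because the potential is continuous. So they share a rate $r$. The minimizers at this rate form a convex set, which proves the claim. Note that $r\le W/s_j$.

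The minimizer $g$ is an equilibrium of the auxiliary game. It remains one if the types above $j$ are made available, since each of them contains all gates of type $j$ and also pays at least $s_jt$ at gate $j+1$.

Now let $f$ spread each $g_i$ over $\mathcal F_i$ according to the chosen distribution. Its pool loads are $\sum_ig_is_i\pi=w$, and its gate loads are those of $g$. By \eqref{eq:swap}, a deviation from type $i$ to type $i'$ gains no more than it does in the auxiliary game. So $f$ is an equilibrium. Its pool alone costs $\bar c\,tW\ge(1-5\gamma)tW$, and Lemma~\ref{lem:opt} completes the proof.
\end{proof}

\appendix
\section{Deferred Proofs from Sections \ref{sec:prelims} and \ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Every flow satisfies $sC(f)\le C(sf)\le s^2C(f)$ for $s\ge1$.

(b) Let $\beta=\min_P\sum_{e\in P}b_e$. If $\beta>0$, then $\beta r\le\Copt(r)\le C_N(r)\le\beta r+O(r^2)$. If $\beta=0$, then for small $r$ both Nash and optimal flows use only strategies with $\sum_{e\in P}b_e=0$. On such flows the cost is twice the potential, so Nash flows are optimal.

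(c) Let $r=|x|$ and $r'=|x'|$. Among flows of rate $1$, the flow $w=x/r$ minimizes $\frac12\|w\|^2+B(w)/r$, and $w'=x'/r'$ minimizes the same expression with $r'$ in place of $r$. Adding the two optimality inequalities gives $(\frac1r-\frac1{r'})(B(w)-B(w'))\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:families}]
Let $K=\lceil2s_0(2/\zeta)^{s_0}\rceil$. For each $i$ and each $e_1\in[n]$, draw $Kn$ tuples $(e_1,e_2,\dots,e_{s_i})$ whose entries after the first are independent and uniform in $[n]$. Let $\mathcal F_i$ consist of the underlying sets of the tuples that have no repeated entry.

Two tuples share $6$ elements only if at least $5$ random entries of the second occur in the first. This has probability $O(n^{-5})$. There are $O(n^4)$ pairs of tuples, so (a) fails with probability $o(1)$.

For fixed $i$, $e_1$ and $A_2,\dots,A_{s_i}$, and for large $n$, each of the corresponding $Kn$ tuples witnesses (b) with probability at least $(\zeta/2)^{s_0}$. So all of them fail with probability at most $\exp(-2s_0n)$. There are at most $(J+1)n2^{s_0n}$ such choices, so (b) also fails with probability $o(1)$.
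\end{proof}

\end{document}
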